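# Maximin Efficiency of Rank-Based Subsampling for Polynomial Regression in one Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling rules that use only the ranks of a covariate, such as IBOSS, require no knowledge of its distribution. We determine how much $D$-efficiency such rules can guarantee in polynomial regression of fixed degree $q$ in one covariate. For $q\ge2$ and subsampling proportion $\alpha\to0$, the best guarantee is asymptotically an explicit constant times $N^{-(q-1)/(q+1)}$. Here $N=1/\alpha$ for arbitrary densities, $N=2\log(1/\alpha)$ for unimodal densities, and $N=2\log\log(1/\alpha)$ for log-concave densities. If the density is also symmetric, the order is $N^{-(q-2)/(q+1)}$. Within these classes, a positive guarantee independent of $\alpha$ therefore exists only for linear regression and for quadratic regression with a symmetric covariate. Without further shape restrictions, the best guarantees in these two cases are $2\sqrt2/3$ (for $\alpha\le2/3$) and $0.8897\ldots$ (for $\alpha\le 1/2$).

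## 1. Introduction

When responses can be observed or processed for only a small proportion $\alpha$ of a large population, the units should be chosen according to their covariates. A popular method is the information-based optimal subdata selection (IBOSS) of Wang et al. (2019). For a single covariate it keeps the smallest and the largest values in equal numbers, so it depends on the data only through ranks. The benchmark for such a method is the best design bounded by the distribution of the covariate, a concept due to Wynn (1977) and Fedorov (1989). Reuter and Schwabe (2023) characterize the $D$-optimal bounded designs for polynomial regression in one covariate, and Glemser and Schwabe (2023) treat multiple linear regression. Other methods use the numerical values of the covariates, among them those of Pronzato and Wang (2021), Deldossi and Tommasi (2022) and Yang et al. (2026). Efficiency bounds for a given data set are provided by Wang et al. (2019, Theorem 3) and by Yang et al. (2026). These bounds depend on the data and do not describe the worst case over distributions.

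The closest earlier work is Section 6 of Reuter and Schwabe (2023). They find numerically that IBOSS has efficiency at least $0.976$ for linear regression with an exponential covariate. For quadratic regression they propose to take one third of the subsample from each tail and one third from the center, and they report efficiencies of at least $0.978$ for three symmetric distributions. They leave open how this rule behaves without symmetry and whether it can be extended to higher degrees.

In this paper we answer both questions for all rules based on ranks, including randomized ones. We measure a rule by its smallest $D$-efficiency over a class of distributions, in the spirit of the maximin efficient designs of Müller (1995) and Dette (1997). Our main result gives the asymptotic maximin efficiency as $\alpha\to0$, with its constant, for every fixed degree $q\ge2$ and for arbitrary, unimodal and log-concave densities. It tends to zero in all three classes. For symmetric densities we obtain its exact order, and it tends to zero as soon as $q\ge3$. Among these classes, the two situations for which Reuter and Schwabe consider a rank rule are thus the only ones in which the loss can be bounded independently of $\alpha$. We solve these two situations exactly for $\alpha\le1/2$. IBOSS is maximin for linear regression, while for quadratic regression the central share should be about $0.2956$ instead of $1/3$.

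Section 2 fixes the model, and Section 3 defines rank rules and their efficiency. Sections 4 and 5 contain the exact results for linear and quadratic regression. The main results for arbitrary degree follow in Section 6, and Section 7 discusses their scope. All theorems are proved in the Appendix.

## 2. Model Specification

The responses follow the model
$$Y_i=\mathbf f(X_i)^\top\boldsymbol\beta+\varepsilon_i,\qquad \mathbf f(x)=(1,x,\dots,x^q)^\top,\qquad i=1,\dots,n,$$
with $p=q+1$ parameters. The errors are independent and centered, have a common variance, and are independent of the covariates. The $X_i$ have distribution function $F$, density $f$, quantile function $Q$, and a finite moment of order $2q$.

We write $\mathcal F_{\rm all}$ for the class of all such distributions. The subclass $\mathcal F_{\rm uni}$ consists of those whose density is nondecreasing up to some point and nondecreasing afterwards. The class $\mathcal F_{\rm lc}\subset\mathcal F_{\rm uni}$ consists of those with a log-concave density. For a class $\mathcal F$, its symmetric members form the class $\mathcal F^s$.

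## 3. Rank-Based Subsampling Design

We use the continuous designs of Reuter and Schwabe (2023), standardized to total mass one. Thus a *subsampling design* of proportion $\alpha\in(0,1)$ is a probability measure $\eta$ with density at most $f/\alpha$. We put
$$\mathbf M(\eta)=\int\mathbf f\,\mathbf f^\top d\eta,\qquad D(\eta)=\det\mathbf M(\eta).$$

A *rank rule* is a measurable function $w:(0,1)\to[0,1]$ with $\int_0^1w=\alpha$. It accepts unit $i$ with probability $w(F(x_i))$, where $F(x_i)$ is the large-sample version of the rank of $x_i$ divided by $n$. The rule is *deterministic* if $w$ takes only the values $0$ and $1$. Let
$$W(u)=\frac1\alpha\int_0^uw(t)\,dt .$$
The design $\xi_{w,F}$ generated by the rule is the image of $dW$ under $Q$, and its distribution function is $W\circ F$. We define
$$\operatorname{eff}(w,F)=\left(\frac{D(\xi_{w,F})}{\max_\eta D(\eta)}\right)^{1/p},\qquad e(w,\mathcal F)=\inf_{F\in\mathcal F}\operatorname{eff}(w,F),\qquad e^*(\alpha,\mathcal F)=\sup_we(w,\mathcal F).$$
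The rule may depend on $q$, $\alpha$ and $\mathcal F$, but not on $F$.

The efficiency is invariant under location-scale transformations, so symmetric distributions will be centered at zero. Since all our classes are closed under sign change, the reflected rule $w(1-u)$ has the same value $e(w,\mathcal F)$ as $w$.

We use two results of Reuter and Schwabe (2023, Theorem 3.1 and Corollary 3.3). For $q=1$, the $D$-optimal design accepts exactly the units in a set $(-\infty,a_2]\cup[a_1,\infty)$. For $q=2$ and symmetric $F$, it accepts exactly those in a set $\{|x|\le b\}\cup\{|x|\ge a\}$ with $0\le b<a$.

## 4. Maximin Subsampling for Linear Regression

IBOSS is the rule with $w=1$ on $(0,\alpha/2)\cup(1-\alpha/2,1)$ and $w=0$ elsewhere. It is optimal for symmetric distributions. The first theorem gives the largest loss that asymmetry can cause.

**Theorem 4.1.** *Let $q=1$. For all $\alpha$ and all $F\in\mathcal F_{\rm all}$, the efficiency of IBOSS is at least $2\sqrt2/3\approx0.9428$. For $\alpha\le2/3$ we have $e^*(\alpha,\mathcal F_{\rm all})=2\sqrt2/3$, so IBOSS is maximin.*

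## 5. Maximin Subsampling for Quadratic Regression

Let $w^{(\gamma)}$ be the deterministic rule that takes the share $\gamma$ of the subsample from the center and the rest equally from both tails. It accepts the rank $u$ if $|2u-1|\le\gamma\alpha$ or $|2u-1|\ge1-(1-\gamma)\alpha$.

**Theorem 5.1.** *Let $q=2$ and $\alpha\le1/2$. For $0<\gamma\le4/9$,*
$$e(w^{(\gamma)},\mathcal F^s_{\rm all})^3=\min\left\{1-\gamma,\ \frac{4\gamma}{(1+\gamma)^2}\right\}.$$
*Let $\gamma^*\approx0.2956$ be the real root of $\gamma^3+\gamma^2+3\gamma=1$. Then $w^{(\gamma^*)}$ is maximin among all rank rules, and*
$$e^*(\alpha,\mathcal F^s_{\rm all})=(1-\gamma^*)^{1/3}=0.8897\ldots$$

The proposal of Reuter and Schwabe is $w^{(1/3)}$. For $\alpha\le1/2$, its guarantee over symmetric distributions is therefore exactly $(2/3)^{1/3}\approx0.8736$. Without symmetry its efficiency can tend to zero even for a fixed distribution.

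**Example 5.2** (exponential distribution). Let $F$ be standard exponential and $a=\log(3/\alpha)$. For small $\alpha$, the design of $w^{(1/3)}$ has mass $2/3$ in $[0,1]$, and the remaining mass is exponentially distributed on $[a,\infty)$. Of any three points, two belong to the same part. Formula (A.1) below therefore shows that the determinant is $O(a^4)$. The uniform distribution on $[0,a/2]$ is also a subsampling design for small $\alpha$, and its determinant is a positive multiple of $a^6$. Hence
$$\operatorname{eff}(w^{(1/3)},F)=O\big((\log(1/\alpha))^{-2/3}\big).$$

## 6. Efficiency for Arbitrary Degree

Throughout this section $q\ge2$. We put $m=q-1$ and
$$h(x)=x(1-x),\qquad G(s)=\int_0^sh(t)^{1/m}dt,\qquad B=G(1)=\frac{\Gamma(1+1/m)^2}{\Gamma(2+2/m)}.$$
We begin with a bound that holds for every subsampling proportion.

**Theorem 6.1.** *For $q\ge2$ and all $\alpha\in(0,1)$,*
$$e^*(\alpha,\mathcal F_{\rm all})^p\le4\left(\frac{B\alpha}{1-\alpha}\right)^m .$$
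*If $w$ vanishes on a set of positive measure, then $e(w,\mathcal F_{\rm all})=0$. In particular, this holds for every deterministic rank rule.*

This bound is asymptotically attained, and it has counterparts under shape restrictions. Two further constants are needed to state them. Let $D_q^*$ be the largest value of $D(\eta)$ over all probability measures on $[0,1]$. It is attained by the classical $D$-optimal design, which has equal weights at $0$, $1$ and the zeros of the derivative of the $q$th shifted Legendre polynomial (Guest, 1958). Further, let
$$S_q=\det\left(\int_0^1x^{i+j}\,x^2(1-x)\,dx\right)_{i,j=0}^{m-1}=\prod_{j=0}^{m-1}\frac{j!\,(j+1)!\,(j+2)!}{(m+j+3)!},$$
where the product is a special case of the integral of Selberg (1944). Table 1 assigns a rate $N$, a constant $K$ and a scale function $\varphi$ to each class.

**Table 1.** Rates, constants and scale functions

| $\mathcal F$ | $N$ | $K$ | $\varphi(u)$ |
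|---|---|---|---|
| $\mathcal F_{\rm all}$ | $1/\alpha$ | $4$ | $u$ |
| $\mathcal F_{\rm uni}$ | $2\log(1/\alpha)$ | $S_q/D_q^*$ | $\operatorname{logit}u=\log\frac u{1-u}$ |
| $\mathcal F_{\rm lc}$ | $2\log\log(1/\alpha)$ | $S_q/D_q^*$ | $\operatorname{arsinh}(\operatorname{logit}u)$ |

The scale function determines a rank rule $w_\delta$ for each $\delta\in(0,1/4)$. Let $B_\delta=G(1-\delta)-G(\delta)$, $\Lambda=\varphi(1-\delta\alpha)-\varphi(\delta\alpha)$, and
$$\tau(u)=(1-\delta)\frac{\varphi(u)-\varphi(\delta\alpha)}{\Lambda}+\delta\,\frac{u-\delta\alpha}{1-2\delta\alpha}.$$
The rule accepts all ranks outside $(\delta\alpha,1-\delta\alpha)$. Inside this interval it is defined by $G(W(u))=G(\delta)+B_\delta\tau(u)$. Then $W$ increases from $\delta$ to $1-\delta$, and
$$w_\delta(u)=\frac{\alpha B_\delta\,\tau'(u)}{h(W(u))^{1/m}}.\tag{1}$$
For fixed $\delta$, this expression tends to zero uniformly as $\alpha\to0$. This is clear in the first row of Table 1, and in the other two rows $\alpha\varphi'\le2/\delta$ and $\Lambda\sim N\to\infty$. So $w_\delta$ is a rank rule for small $\alpha$.

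**Theorem 6.2.** *Let $q\ge2$ be fixed, and take $\mathcal F$, $N$, $K$ and $\varphi$ from any row of Table 1. Then*
$$\lim_{\alpha\to0}N^{q-1}\,e^*(\alpha,\mathcal F)^{q+1}=KB^{q-1}.$$
*The rules $w_\delta$ approach this value as $\delta\to0$, since*
$$\liminf_{\alpha\to0}N^{q-1}\,e(w_\delta,\mathcal F)^{q+1}\ge K\big((1-\delta)B_\delta\big)^{q-1}.\tag{2}$$

The rates have a simple interpretation. The ranks reveal where the two ends of the range are, but not which units lie near the $q-1$ interior points that are also needed. The rule has to divide its budget among about $N$ candidate blocks of ranks, and it loses a factor of order $N$ in the determinant for each interior point.

**Example 6.3** (quadratic and cubic regression). For $q=2$ we have $B=1/6$, $S_2=1/12$ and $D_2^*=1/432$. For $q=3$ we have $B=\pi/8$, $S_3=1/3600$ and $D_3^*=1/800000$. The resulting values are listed in Table 2.

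**Table 2.** Asymptotic value of $e^*(\alpha,\mathcal F)^{q+1}$ as $\alpha\to0$, with $L=\log(1/\alpha)$

| | $\mathcal F_{\rm all}$ | $\mathcal F_{\rm uni}$ | $\mathcal F_{\rm lc}$ |
|---|---|---|---|
| $q=2$ | $2\alpha/3$ | $3/L$ | $3/\log L$ |
| $q=3$ | $\pi^2\alpha^2/16$ | $125\pi^2/(144L^2)$ | $125\pi^2/(144(\log L)^2)$ |

For a symmetric distribution the ranks also reveal the center of the range. This saves exactly one factor $N$.

**Theorem 6.4.** *Let $q\ge2$ be fixed, and take $\mathcal F$ and $N$ from any row of Table 1. There are constants $0<c_1\le c_2<\infty$, depending only on $q$, such that for all sufficiently small $\alpha$*
$$c_1N^{-(q-2)/(q+1)}\le e^*(\alpha,\mathcal F^s)\le c_2N^{-(q-2)/(q+1)}.$$

## 7. Concluding Remarks

We have determined the limits of extending IBOSS to polynomial regression by prescribing quantiles in advance. For degree three or more, no such extension keeps its worst-case efficiency bounded away from zero as $\alpha\to0$, even for symmetric log-concave covariates. For degree two the same is true for log-concave covariates that need not be symmetric. A method with a uniform guarantee must therefore use more of the covariate values than their order. The value-based methods cited in the Introduction are not subject to our bounds.

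The size of the loss depends strongly on the class. For arbitrary densities, Theorem 6.1 shows that no rank rule guarantees more than $0.19$ in quadratic regression with $\alpha=0.01$. For log-concave densities the decay is extremely slow, and Table 2 should not be read as an approximation for practical values of $\alpha$. We have not determined the exact constants in Theorem 6.4.

## Appendix A. Proofs

Let $\Delta(\mathbf x)=\prod_{i<j}(x_j-x_i)$ for $\mathbf x=(x_0,\dots,x_q)$. The Cauchy–Binet formula gives
$$D(\eta)=\int_{x_0<\dots<x_q}\Delta(\mathbf x)^2\,d\eta(x_0)\cdots d\eta(x_q).\tag{A.1}$$
Inequalities between matrices refer to the Loewner order. We use the determinant inequalities of Hadamard, Fischer and Minkowski and the Courant–Fischer theorem (Horn and Johnson, 2013).

We begin with four lemmas. The first allows test distributions with atoms.

**Lemma A.1.** *Let $Q$ be bounded and nondecreasing, and let $\xi$ and $\eta$ be the measures generated from $Q$ by rank rules $w$ and $v$ of the same proportion. Then $D(\xi)\ge e(w,\mathcal F_{\rm all})^pD(\eta)$. The class may be replaced by $\mathcal F_{\rm uni}$ if $Q$ is continuous and either convex, or concave on $(0,1/2]$ and convex on $[1/2,1)$. Either class may be replaced by its symmetric subclass if, in addition, $Q(1-u)=-Q(u)$ almost everywhere.*

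*Proof.* The function $Q(u)+\epsilon(u-1/2)$ is, up to a null set, the quantile function of a distribution with density at most $1/\epsilon$ in the stated class. Apply the definition of $e(w,\cdot)$ and let $\epsilon\to0$. ∎

**Lemma A.2.** *Let $0<\gamma<1$ and $\rho(\gamma)=(1+\gamma)^2/(4\gamma)$. Let $X$ be square integrable with $\mathrm P(X\le0)\ge\gamma$. Suppose that $X'=X$ on $\{X\le0\}$ and $0\le X'\le X$ on $\{X>0\}$. Then $\operatorname{Var}X'\le\rho(\gamma)\operatorname{Var}X$.*

*Proof.* If $\mathrm EX\le0$, then $|X'-\mathrm EX|\le|X-\mathrm EX|$, and the claim follows from $\rho=\rho(\gamma)\ge1$. Otherwise scale so that $\mathrm EX=1$. Put $c=(1+\gamma)/2$ and $g(x)=(x(2c-x))_+$. Where $X>0$, convexity gives $(X'-c)^2\le\max\{(X-c)^2,c^2\}=(X-c)^2+g(X)$. Hence
$$\operatorname{Var}X'\le\operatorname{Var}X+(1-c)^2+\mathrm Eg(X).$$
With $t=(1+\gamma)/(1-\gamma)$ we have the identity
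$$(\rho-1)(x-t)^2=x(2c-x)+\rho(x-1)^2 .$$
The left side is nonnegative, and it is at least $\rho$ for $x\le0$. It is therefore at least $g(x)+\rho\mathbf 1\{x\le0\}$. Taking expectations and using $(\rho-1)(t-1)^2=\gamma$ gives
$$\mathrm Eg(X)\le(\rho-1)\operatorname{Var}X+\gamma-\rho\gamma=(\rho-1)\operatorname{Var}X-(1-c)^2.\qquad∎$$

The next lemma is the inequality of Erdős and Turán (1940) for two consecutive fundamental polynomials of Lagrange interpolation, written in terms of $\Delta$. We denote by $\mathbf x^{j\to z}$ the vector $\mathbf x$ with $x_j$ replaced by $z$.

**Lemma A.3.** *If $x_0<\dots<x_q$ and $x_j\le z\le x_{j+1}$, then $\Delta(\mathbf x)\le\Delta(\mathbf x^{j\to z})+\Delta(\mathbf x^{j+1\to z})$.*

*Proof.* The function $g(x)=\prod_{i\ne j,j+1}|x-x_i|^{-1}$ is log-convex, and hence convex, on $[x_j,x_{j+1}]$. For $z=(1-\theta)x_j+\theta x_{j+1}$, the right side divided by $\Delta(\mathbf x)$ equals $((1-\theta)g(x_j)+\theta g(x_{j+1}))/g(z)\ge1$. ∎

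**Lemma A.4.** *There is $c_q>0$ with the following property. If $\xi$ has a nonincreasing density on $(b,\infty)$ and $P(x)=\sum_{j=0}^qa_j(x-b)^j$, then*
$$\int_b^\infty P^2d\xi\ge c_q\sum_{j=0}^qa_j^2\int_b^\infty(x-b)^{2j}d\xi .$$

*Proof.* For Lebesgue measure on $(b,b+1)$ this is the equivalence of norms in finite dimension. By scaling it holds with the same constant on every interval $(b,b+t)$. A nonincreasing density is a mixture of the indicators of such intervals. ∎

### Proof of Theorem 4.1

For a quantile function $R$ and $U$ uniform on $(0,1)$, put
$$Z_\gamma=R\big(\alpha U+(1-\alpha)\mathbf 1\{U>\gamma\}\big).$$
The law of $Z_\gamma$ is the design that takes the share $\gamma$ from the lower tail and the rest from the upper tail. Let $0<\gamma<1$.

If $\gamma'\ge\gamma$, then $Z_{\gamma'}$ and $Z_\gamma$ differ only for $\gamma<U\le\gamma'$, where $R(\alpha\gamma)\le Z_{\gamma'}\le Z_\gamma$. So Lemma A.2 applies to $X=Z_\gamma-R(\alpha\gamma)$. If $\gamma'<\gamma$, it applies in the same way to $X=R(\alpha\gamma+1-\alpha)-Z_\gamma$, with $1-\gamma$ in place of $\gamma$. Thus
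$$\frac{\operatorname{Var}Z_{\gamma'}}{\operatorname{Var}Z_\gamma}\le\begin{cases}\rho(\gamma),&\gamma'\ge\gamma,\\ \rho(1-\gamma),&\gamma'<\gamma.\end{cases}\tag{A.2}$$
For $q=1$ the determinant is the variance. With $R=Q$, IBOSS generates the law of $Z_{1/2}$, and the optimal design is the law of some $Z_{\gamma'}$. Since $\rho(1/2)=9/8$, the first claim follows.

For the converse, let $0\le\gamma<1$, $\theta=(1-\gamma)/2$ and $y=\theta/(1-\theta)$. Let $R_\gamma$ equal $0$ on $(0,(1-\theta)\alpha]$, $1$ on $(1-\theta\alpha,1)$, and $y$ in between. The rule that accepts the two outer intervals gives $R_\gamma$ the variance $\theta(1-\theta)$. Every rule has mass at most $\theta$ on the upper interval. Taking the second moment about $y$, we see that a rule with $W((1-\theta)\alpha)\le\gamma$ gives a variance of at most
$$\gamma y^2+\theta(1-y)^2=\frac{4\gamma}{(1+\gamma)^2}\,\theta(1-\theta).\tag{A.3}$$
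After reflection, any rule satisfies $W(1/2)\le1/2$. For $\alpha\le2/3$ this implies $W(3\alpha/4)\le1/2$. Now (A.3) with $\gamma=1/2$ and Lemma A.1 give $e(w,\mathcal F_{\rm all})^2\le8/9$. ∎

### Proof of Theorem 5.1

Let $R$ be the quantile function of $X_i^2$. The design of $w^{(\gamma)}$ has determinant $\mathrm EZ_\gamma\operatorname{Var}Z_\gamma$, and the optimal design is generated by some $w^{(\gamma')}$. If $\gamma'\ge\gamma$, then $\mathrm EZ_{\gamma'}\le\mathrm EZ_\gamma$. By (A.2), the ratio of the determinants is then at most $\rho(\gamma)$.

Let $\gamma'<\gamma$. We show that the ratio is at most $1/(1-\gamma)$. Scale so that $R(\alpha\gamma+1-\alpha)=1$, and put
$$X=1-Z_\gamma,\qquad X'=1-Z_{\gamma'},\qquad \mu=\mathrm EX,\qquad d=\mathrm E(X-X').$$
Since $X\le1$ and $\mathrm P(X>0)\le\gamma$, we have $\mu\le\gamma$ and $0\le d\le\gamma$. Therefore
$$\frac{\mathrm EZ_{\gamma'}}{\mathrm EZ_\gamma}=1+\frac d{1-\mu}\le\frac1{1-\gamma}.$$
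This suffices if $\operatorname{Var}X'\le\operatorname{Var}X$. Otherwise, by the Cauchy–Schwarz inequality,
$$d(2\mu-d)>\mathrm E(X^2-X'^2)\ge\mathrm E(X-X')^2\ge d^2/\gamma .$$
Then $d\le2\gamma^2/(1+\gamma)$, and the ratio of the means is at most $(1+\gamma^2)/(1-\gamma^2)$. By (A.2), the ratio of the variances is at most $(1-\gamma/2)^2/(1-\gamma)$. The product is at most $1/(1-\gamma)$, because for $\gamma\le4/9$
$$1-\gamma^2-(1+\gamma^2)(1-\gamma/2)^2=\gamma\left(1-\tfrac94\gamma+\gamma^2-\tfrac14\gamma^3\right)\ge0 .$$
This proves the lower bound on $e(w^{(\gamma)},\mathcal F^s_{\rm all})$.

Now let $w$ be any rule. By concavity of $D^{1/3}$, averaging $w$ with its reflection does not lower its efficiency for symmetric $F$. We may therefore regard it as a rule for the rank $|2u-1|$ of $X_i^2$. Let $\widetilde W$ be its distribution function on this scale, and put $\gamma=\widetilde W(1-\alpha)$. For $w^{(\gamma)}$ this agrees with the previous meaning of $\gamma$, as $\alpha\le1/2$. We apply Lemma A.1 to two choices of $R$.

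First let $R$ equal $0$ on $(0,1-\alpha]$, $1$ on $(1-\alpha,1-\epsilon]$, and $\epsilon^{-2/3}$ on $(1-\epsilon,1)$. Under the rule, its mean is $1-\gamma+O(\epsilon^{1/3})$ and its variance is at most $1+\epsilon^{-1/3}/\alpha$. Accepting $(1-\alpha,1)$ gives a mean of at least $1$ and a variance asymptotic to $\epsilon^{-1/3}/\alpha$. Letting $\epsilon\to0$ shows $e(w,\mathcal F^s_{\rm all})^3\le1-\gamma$.

Next, for $\gamma<1$, let $R=c+R_\gamma$ with $c\to\infty$. The ratio of the means of any two rules tends to one, and (A.3) applies because $\widetilde W(\alpha)\le\gamma$. Hence $e(w,\mathcal F^s_{\rm all})^3\le4\gamma/(1+\gamma)^2$.

The first bound decreases in $\gamma$, the second increases, and they coincide at $\gamma^*<4/9$. ∎

### Proof of Theorem 6.1

Let $t\in(0,1)$ be a point at which $W'(t)=w(t)/\alpha$. Let $Q$ equal $0$ on $(0,t]$, $j$ on $(t+(j-1)\epsilon,t+j\epsilon]$ for $j=1,\dots,m$, and $q$ on $(t+m\epsilon,1)$. By (A.1), the determinant of a measure on $\{0,\dots,q\}$ is a fixed multiple of the product of its $p$ weights. For the rule $w$ this product is
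$$\epsilon^m\big(h(W(t))\,W'(t)^m+o(1)\big)\qquad(\epsilon\to0).$$
For the constant rule $v\equiv\alpha$ it is $\epsilon^m(h(t)+o(1))$. If $w(t)=0$, Lemma A.1 gives $e(w,\mathcal F_{\rm all})=0$. This proves the second claim.

For $\alpha/2<t<1-\alpha/2$ and small $\epsilon$, there is a rule that accepts all of $(t,t+m\epsilon]$ and divides its remaining mass equally between the two sides. Its product of weights is $(\epsilon/\alpha)^m(1/4+o(1))$. Hence
$$e(w,\mathcal F_{\rm all})^{p/m}\le4^{1/m}\alpha\,h(W(t))^{1/m}W'(t)=4^{1/m}\alpha\,(G\circ W)'(t)$$
for almost all such $t$. Integration gives $(1-\alpha)\,e(w,\mathcal F_{\rm all})^{p/m}\le4^{1/m}\alpha B$. ∎

### Proof of Theorem 6.2

The upper bound for $\mathcal F_{\rm all}$ is contained in Theorem 6.1. Part 1 proves the upper bound for the other two classes, and Parts 2 and 3 prove (2). The limit then follows by letting $\delta\to0$.

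We put $k(x)=1/(1-x)$ for $\mathcal F_{\rm uni}$ and $k(x)=1/x$ for $\mathcal F_{\rm lc}$, and
$$\mathbf A(x)=h(x)^2\,(x^{i+j})_{i,j=0}^{m-1},\qquad\mathbf S=\int_0^1\mathbf A(x)k(x)\,dx .$$
The Cauchy–Binet formula and the substitution $x\mapsto1-x$ show that, for both choices of $k$,
$$\det\mathbf S=\int_{0<x_1<\dots<x_m<1}\Delta(0,x_1,\dots,x_m,1)^2\prod_{j=1}^mk(x_j)\,dx_j=S_q.\tag{A.4}$$

#### Part 1. The upper bound for $\mathcal F_{\rm uni}$ and $\mathcal F_{\rm lc}$

Let $w$ be any rule. After reflection we may assume $W(1/2)\ge1/2$. All terms $o(1)$ in this part refer to $\alpha\to0$ and are uniform in $w$. Put $L=\log(1/\alpha)$. We average over a family of distributions on $[0,1]$ with quantile functions $Q_t$, $t\in T$.

For $\mathcal F_{\rm uni}$, we take an atom of mass $1-t$ at zero plus the constant density $t$, which is permitted by Lemma A.1:
$$Q_t(u)=\big(1-(1-u)/t\big)_+,\qquad T=[\alpha L,1/2].$$
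For $\mathcal F_{\rm lc}$, we take the density $te^{-tx}/(1-e^{-t})$:
$$Q_t(u)=-t^{-1}\log(1-u+ue^{-t}),\qquad T=[\log L,L].$$

In both cases $\int_Tdt/t\sim N/2$, and the density on $(0,1)$ is at least $\alpha L$. Every probability density on $[0,1]$ bounded by $L$ is therefore generated by a rank rule. Such densities approximate the classical $D$-optimal design. So the measure $\xi_t$ generated by $w$ satisfies
$$D(\xi_t)\ge e(w,\mathcal F)^p\,(D_q^*-o(1))\qquad\text{for all }t\in T.\tag{A.5}$$

Let $g\ge0$ have Lipschitz constant $\ell$ on $[0,1]$, with $g(0)=g(1)=0$. We claim that for all $u$
$$\int_Tg(Q_t(u))\frac{dt}t\le\mathbf 1\{u>1/2\}\int_0^1g(x)k(x)\,dx+\frac{\ell}{\log L}.\tag{A.6}$$
In the first family, $Q_t(u)=0$ for $u\le1/2$, and for $u>1/2$ we substitute $x=1-(1-u)/t$. In the second family, $Q_t(u)\le1/t$ for $u\le1/2$. For $u>1/2$ put $y=-\log(1-u)$. The number $1-u+ue^{-t}$ lies between $\max\{e^{-y},e^{-t}\}$ and twice this value, so $|Q_t(u)-\min\{y/t,1\}|\le1/t$. Now (A.6) follows from the substitution $x=y/t$ and from $\int_Tdt/t^2\le1/\log L$.

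Let $\mu_t$ be the mean of $\xi_t$ and $\kappa_t=\int h\,d\xi_t$. By (A.6), $\int_T\kappa_t\,dt/t\le1$ for small $\alpha$. For fixed $\epsilon>0$, the set $T'=\{t\in T:\kappa_t\le\epsilon\}$ therefore still satisfies $\int_{T'}dt/t\sim N/2$.

The basis $1,x,h(x),xh(x),\dots,x^{m-1}h(x)$ arises from the monomials by a transformation of determinant $\pm1$. The variance of $\xi_t$ is at most $h(\mu_t)$. Fischer's inequality thus gives
$$D(\xi_t)\le\det\mathbf C_t,\qquad\text{where }\ \mathbf C_t=h(\mu_t)^{1/m}\int\mathbf A(Q_t(u))\,dW(u).$$
Let $t\in T'$, and let $u$ be such that $x=Q_t(u)\in(0,1)$. Then
$$|1-\mu_t-W(u)|\le\int_0^uQ_t\,dW+\int_u^1(1-Q_t)\,dW\le\frac{\kappa_t}{h(x)},$$
because $Q_t\le h(Q_t)/(1-x)$ on $(0,u)$ and $1-Q_t\le h(Q_t)/x$ on $(u,1)$. Since $h$ is symmetric about $1/2$ and has Lipschitz constant one,
$$h(\mu_t)^{1/m}\le h(W(u))^{1/m}+\epsilon^{1/m}/h(x).$$
Also $\mathbf A(x)\le m\,h(x)^2\,\mathbf I$ on $[0,1]$. Consequently
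$$\mathbf C_t\le\int h(W(u))^{1/m}\mathbf A(Q_t(u))\,dW(u)+m\epsilon^{1/m}\kappa_t\mathbf I .$$
We integrate over $T'$ and apply (A.6) to the quadratic forms of $\mathbf A$. As $\int_{1/2}^1h(W)^{1/m}dW=B-G(W(1/2))\le B/2$, we obtain
$$\int_{T'}\mathbf C_t\frac{dt}t\le\frac B2\mathbf S+(m\epsilon^{1/m}+o(1))\mathbf I .$$
By Minkowski's inequality, $\int(\det\mathbf C_t)^{1/m}dt/t\le\det(\int\mathbf C_t\,dt/t)^{1/m}$. Together with (A.5), this yields
$$(1-o(1))\,\frac N2\,\big(e(w,\mathcal F)^pD_q^*\big)^{1/m}\le\det\left(\frac B2\mathbf S+(m\epsilon^{1/m}+o(1))\mathbf I\right)^{1/m}.$$
Letting $\alpha\to0$ and then $\epsilon\to0$ gives $\limsup N^me^*(\alpha,\mathcal F)^p\le B^mS_q/D_q^*$.

#### Part 2. The guarantee (2) for $\mathcal F_{\rm all}$

Fix $\delta$ and $\epsilon>0$. In this part, constants $C$ depend only on $q$, $\delta$ and $\epsilon$. Let $F$ be arbitrary, let $\xi$ be generated by $w_\delta$, and let $\eta$ be any subsampling design. Denote the distribution functions of $\xi$ and $\eta$ by $H$ and $V$.

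Put $J=(a,b)$ with $a=Q(\delta\alpha)$ and $b=Q(1-\delta\alpha)$. Outside $J$ we have $\eta\le\xi$, and $\xi$ has mass $\delta$ on either side of $J$. By (1) and $\tau'\ge1$,
$$d\eta\le\frac{h(H)^{1/m}}{B_\delta\alpha}\,d\xi\qquad\text{on }J.\tag{A.7}$$
In particular, $\eta\le(C/\alpha)\xi$ everywhere.

Write $[\nu_0,\dots,\nu_q]$ for the integral (A.1) in which $x_j$ is integrated with respect to $\nu_j\in\{\xi,\eta\}$. We call the indices $1,\dots,m$ *inner*. A quantity is *negligible* if it is at most $C\alpha^{1-m}D(\xi)$.

*Step 1: a bracket with $\nu_j=\xi$ for an inner index $j$ is negligible.* For fixed $x_1<\dots<x_q$, the function $g(x_0)=\Delta(\mathbf x)^2\mathbf 1\{x_0<x_1\}$ is nonincreasing. Therefore
$$\int g\,d\eta\le\int_{-\infty}^ag\,d\xi+g(a)\le(1+1/\delta)\int g\,d\xi .$$
So $\nu_0$, and likewise $\nu_q$, can be replaced by $\xi$ at the cost of a constant factor. At most $m-1$ entries $\eta$ remain, and replacing each of them costs a factor $C/\alpha$.

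*Step 2: the inner points may be assumed close in terms of $H$.* Consider $D(\eta)=[\eta,\dots,\eta]$. By Step 1, the part of this integral where some inner point lies outside $J$ is negligible. Suppose next that $H(x_{j+1})-H(x_j)\ge\epsilon$ for two inner indices $j$ and $j+1$. Then Lemma A.3 gives
$$\Delta(\mathbf x)^2\le\frac2\epsilon\int_{x_j}^{x_{j+1}}\Big(\Delta(\mathbf x^{j\to z})^2+\Delta(\mathbf x^{j+1\to z})^2\Big)d\xi(z).$$
We integrate over $\mathbf x$. In each term the replaced variable contributes a factor of at most one, and what remains is bounded by a bracket with an inner entry $\xi$. So this part is negligible too. It remains to bound the integral over
$$\mathcal G=\{x_0<\dots<x_q:\ x_1,\dots,x_m\in J,\ H(x_m)-H(x_1)\le m\epsilon\}.$$

*Step 3: exchange of the outer points.* For $z<x_1$ we have
$$\Delta(\mathbf x)^2\le(1+\epsilon)\Delta(\mathbf x^{0\to z})^2+(1+1/\epsilon)\mathbf 1\{z>x_0\}\Delta(\mathbf x^{1\to z})^2 .$$
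This follows from monotonicity if $z\le x_0$, and from Lemma A.3 if $z>x_0$. We average over $z<x_1$ with respect to $\xi/H(x_1)$, where $H(x_1)\ge\delta$, and integrate over $\mathcal G$. The second term is negligible by Step 1. In the first term, integration over the replaced variable gives the factor $V(x_1)$.

We then do the same at the right end. The error is again negligible, because $V(x_1)/H(x_1)\le1/\delta$. Up to a negligible term, $D(\eta)$ is therefore at most
$$(1+\epsilon)^2\int_{\mathcal G}\frac{V(x_1)(1-V(x_m))}{H(x_1)(1-H(x_m))}\,\Delta(\mathbf x)^2\,d\xi(x_0)\,d\eta(x_1)\cdots d\eta(x_m)\,d\xi(x_q).$$
The numerator is at most $1/4$. On $\mathcal G$ we also have
$$\prod_{j=1}^mh(H(x_j))^{1/m}\le H(x_m)(1-H(x_1))\le(1+m\epsilon/\delta)^2H(x_1)(1-H(x_m)).$$
Inserting (A.7), we conclude that
$$D(\eta)\le\left(\frac{(1+\epsilon)^2(1+m\epsilon/\delta)^2}{4(B_\delta\alpha)^m}+C\alpha^{1-m}\right)D(\xi),$$
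uniformly in $F$ and $\eta$. Letting $\alpha\to0$ and then $\epsilon\to0$ gives $\liminf\alpha^{-m}e(w_\delta,\mathcal F_{\rm all})^p\ge4B_\delta^m$, which implies (2).

#### Part 3. The guarantee (2) for $\mathcal F_{\rm uni}$ and $\mathcal F_{\rm lc}$

Fix $\delta$ and put $B'=(1-\delta)B_\delta$. Consider any sequence of triples $(\alpha,F,\eta)$ in which $\alpha\to0$, $F$ belongs to the class, and $\eta$ is a subsampling design for $F$. Let $\xi$ be generated by $w_\delta$, with distribution function $H$. We suppress the index of the sequence, and constants may now depend on the sequence. We show that along some subsequence
$$\mathbf M(\eta)\le C\Lambda\,\mathbf M(\xi)\qquad\text{and}\qquad\liminf\Lambda^m\frac{D(\xi)}{D(\eta)}\ge\frac{B'^mS_q}{D_q^*}.\tag{A.8}$$
Since the sequence is arbitrary and $\Lambda\sim N$, this proves (2). We pass to subsequences without further mention.

Normalize so that $Q(\delta\alpha)=0$ and $Q(1-\delta\alpha)=1$. Then $\eta\le\xi$ outside $(0,1)$. With $\|P\|=\max_{[0,1]}|P|$, every polynomial $P$ of degree at most $q$ satisfies
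$$\int P^2d\eta\le\int P^2d\xi+\|P\|^2.\tag{A.9}$$
We call a linear space of such polynomials *controlled* if $\|P\|^2\le C\int P^2d\xi$ holds on it, eventually along the sequence. By (1), the density $f_\xi$ of $\xi$ satisfies
$$f_\xi\ge\delta B_\delta f\qquad\text{and}\qquad f_\xi\ge\frac{B'\,(\varphi\circ F)'}{\Lambda\,h(H)^{1/m}}\qquad\text{on }(0,1).\tag{A.10}$$
Choose a mode of each $f$. If it equals $1+r$ with $r>0$, monotonicity of $f$ gives $r(1-2\delta\alpha)\le\delta\alpha$, and similarly on the left. So we may assume that the modes converge to some $c\in[0,1]$. As $w_\delta$ is invariant under reflection, we may also assume $c<1$.

*Step 1: concentration.* If the space of all polynomials of degree at most $q$ is controlled, then $\mathbf M(\eta)\le C\mathbf M(\xi)$ by (A.9), and (A.8) holds. This happens in the following two cases.

Suppose that $F$ does not converge weakly to the point mass at $c$. Its mass outside $[0,1]$ tends to zero. So for some $r>0$ its mass on $[c+r,1]$ or on $[0,c-r]$ stays bounded away from zero. By unimodality, $f$ is then bounded away from zero on $(c+r/2,c+r)$ or on $(c-r,c-r/2)$. The first inequality in (A.10) shows that all polynomials are controlled.

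Suppose next that, for some $r>0$, the mass $\xi([1+r,\infty))$ stays bounded away from zero. The density $f_\xi=f/\alpha$ is eventually nonincreasing beyond $b=1+r/2$, and Lemma A.4 shows that all polynomials are controlled. The left tail is treated in the same way.

We may thus assume that $F$ converges to the point mass at $c$, and that $\xi$ converges weakly to a probability measure $\xi_\infty$ on $[0,1]$. The limit has atoms of mass at least $\delta$ at $0$ and $1$. By (A.10), it also has an atom at $c$.

*Step 2: a lower bound on the density.* We claim that
$$\liminf(\varphi\circ F)'(x)\ge k(x)\qquad\text{for almost all }x\in(c,1).\tag{A.11}$$
Write $\bar F=1-F$. For $\mathcal F_{\rm uni}$ we have $(\varphi\circ F)'\ge f/\bar F$. For every $r>0$, monotonicity eventually gives
$$f(x)\ge\frac{\bar F(x)-\bar F(1+r)}{1+r-x}.$$
Here $\bar F(x)\ge\delta\alpha$, whereas $\bar F(1+r)=\alpha\,\xi([1+r,\infty))=o(\alpha)$. The lower limit is therefore at least $1/(1+r-x)$, and we let $r\to0$.

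For $\mathcal F_{\rm lc}$, the function $y=-\log\bar F$ is convex, because a log-concave density has a log-concave survival function (Bagnoli and Bergstrom, 2005). Moreover $y(0)\to0$ and $y(x)\to\infty$. Eventually $0\le\operatorname{logit}F(x)\le y(x)$, and hence
$$(\varphi\circ F)'(x)\ge\frac{y'(x)}{\sqrt{1+y(x)^2}}\ge\frac{y(x)-y(0)}{x\sqrt{1+y(x)^2}}\longrightarrow\frac1x .$$
This proves (A.11).

Let polynomials $P$ with $\|P\|=1$ converge to $P_\infty$ along the sequence. Then (A.10), (A.11) and Fatou's lemma give $\liminf\Lambda\int P^2d\xi\ge B'\int_c^1P_\infty^2\,dx>0$. By compactness of the unit sphere, eventually $\|P\|^2\le C\Lambda\int P^2d\xi$ for all $P$. With (A.9), this is the first assertion of (A.8).

*Step 3: three controlled directions.* Suppose that some space of dimension three is controlled. By (A.9) and the Courant–Fischer theorem, three eigenvalues of $\mathbf M(\xi)^{-1}\mathbf M(\eta)$ are bounded. The other $m-1$ eigenvalues are $O(\Lambda)$ by Step 2. Hence $\Lambda^mD(\xi)/D(\eta)\to\infty$, and (A.8) holds.

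If a space is not controlled, it contains polynomials with $\|P\|=1$ and $\int P^2d\xi\to0$ along a subsequence. Any limit $P_\infty$ of these is nonzero and vanishes on the support of $\xi_\infty$. The quadratic polynomials are therefore controlled if $\xi_\infty$ has at least three support points.

Suppose next that, for some $r>0$, the integral of $x^{2q}$ with respect to $\xi$ outside $[-r,1+r]$ stays bounded away from zero. Apply Lemma A.4 with $b=1+r/2$, or its mirror image with $b=-r/2$. It bounds the squared coefficient of $x^q$ in $P$ by $C\int P^2d\xi$. A limit $P_\infty$ as above in the span of $1,x,x^q$ would then be linear and vanish at $0$ and $1$, which is impossible. So this span is controlled.

*Step 4: the remaining case.* Now $\xi_\infty$ has mass $s\in[\delta,1-\delta]$ at $0$ and mass $1-s$ at $1$. In particular $c=0$. For every $r>0$, the integral of $x^{2q}$ outside $[-r,1+r]$ tends to zero under $\xi$, and hence under $\eta$. Every limit point of $\mathbf M(\eta)$ is thus the information matrix of a probability measure on $[0,1]$, and
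$$\limsup D(\eta)\le D_q^*.$$

On $(0,1)$ we have $H\to s$. So $\liminf\Lambda f_\xi\ge B'k/h(s)^{1/m}$ almost everywhere, by (A.10) and (A.11). Restrict the integral (A.1) for $\xi$ to $|x_0|<r$, $r<x_1<\dots<x_m<1-r$ and $|x_q-1|<r$. By weak convergence, the integral over $x_0$ and $x_q$ tends to $h(s)\Delta(0,x_1,\dots,x_m,1)^2$. Fatou's lemma, the limit $r\to0$ and (A.4) give
$$\liminf\Lambda^mD(\xi)\ge h(s)\,\frac{B'^m}{h(s)}\,S_q=B'^mS_q .$$
This completes the proof of (A.8). ∎

### Proof of Theorem 6.4

*Lower bound.* Fix $\delta=1/5$ and let $\xi$ be generated by $w_\delta$. There is a constant $C$ such that $\mathbf M(\eta)\le CN\mathbf M(\xi)$ for all small $\alpha$, all $F\in\mathcal F$ and all subsampling designs $\eta$. For $\mathcal F_{\rm all}$ this follows from (A.7). For the other two classes, a sequence with $\alpha\to0$ along which the required constant tends to infinity would contradict (A.8).

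Let $F$ be symmetric and let $\zeta$ be generated by $w^{(1/3)}$. For $P(x)=a_0+a_1x+a_2x^2$, put $g(x)=(a_0+a_2x^2)^2+a_1^2x^2$. Then $P^2\le2g$ and $\int g\,d\zeta=\int P^2d\zeta$. Since $g$ is a convex function of $x^2$, its value at a rejected point is a lower bound for $g$ on the whole central part or on both tails. So $g\le3\int g\,d\zeta$ at all rejected points. On the accepted set we have $\eta\le\zeta$. Therefore
$$\int P^2d\eta\le8\int P^2d\zeta .$$

The rank rule $(w_\delta+w^{(1/3)})/2$ generates $\bar\xi=(\xi+\zeta)/2$. Three eigenvalues of $\mathbf M(\bar\xi)^{-1}\mathbf M(\eta)$ are at most $16$, and the other $q-2$ are at most $2CN$. This gives the lower bound.

*Upper bound.* The case $q=2$ is trivial, so let $q\ge3$. For $\mathcal F_{\rm uni}$ and $\mathcal F_{\rm lc}$, take the families $Q_t$ from Part 1 with the measure $\sigma(dt)=dt/t$. For $\mathcal F_{\rm all}$, take
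$$Q_t(u)=\min\{1,(u-t)_+/\alpha\},\qquad T=[0,1-\alpha],\qquad\sigma(dt)=dt/\alpha .$$
For small $\alpha$, all three families satisfy $\sigma(T)\ge N/3$ and $\int_Th(Q_t(u))\,\sigma(dt)\le1$ for every $u$.

The symmetrized quantile functions $\operatorname{sign}(2u-1)\,Q_t(|2u-1|)$ describe truncated Laplace distributions in the log-concave case. In the other two cases they are covered by Lemma A.1. Each has density at least $\alpha/2$ on $(-1,1)$. So some rank rule generates the uniform distribution on $[-1,1]$, whose determinant is a positive constant depending only on $q$.

For any given rule $w$, averaging over $t$ yields a member of the family for which the generated measure $\xi$ satisfies $\int h(|x|)\,d\xi\le3/N$. Use the basis $1,x,x^2$ together with $x^j(1-x^2)$, $j=1,\dots,q-2$, which leaves the determinant unchanged. On $[-1,1]$, the squares of the first three functions are at most one, and the squares of the others are at most $2h(|x|)$. Hadamard's inequality gives $D(\xi)\le(6/N)^{q-2}$, which proves the upper bound. ∎
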